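\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bQ}{\mathbf{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\title[Leader-follower control with nonconvex constraints]{Sharp Rates of Social Optimality in Leader-Follower Mean Field Linear Quadratic Control with Nonconvex Input Constraints}
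\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a finite horizon linear quadratic team of one leader and $N$ followers, with independent initial states and additive noises, nonnegative state weights and uniformly positive control weights. Each control is confined to a closed set, which meets a fixed ball but need not be convex. Call a follower regular if its set is convex, or if its set has bounded gaps (as compact sets and lattices do) and the noise excites the controlled directions. When $r$ followers are regular, we obtain a decentralized asymptotic Stackelberg equilibrium whose social cost per follower exceeds the centralized optimum by $O(1/(\sqrt N+r))$. No solvability assumption is needed. An example shows that, for large $N$ and every $r$, no decentralized strategy has a better order in the worst case. In particular, on-off inputs lose $O(1/N)$ under nondegenerate noise, whereas three-level inputs without noise can lose order $1/\sqrt N$. This improves a theorem of Huang, Wang and Xie, which gives $O(1/\sqrt N)$ for unconstrained controls under a solvability assumption.
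\end{abstract}

\keywords{Leader-follower problem, mean field team, linear quadratic control, nonconvex input constraint, social optimality, regularization by noise}
\maketitle

\section*{Introduction}

In a mean field team, many weakly coupled agents minimize one social cost, and each of them has only local information. The basic question is how much they lose in comparison with a planner who sees everything. For linear quadratic (LQ) models, Huang, Caines and Malham\'e \cite{hcm} showed that the loss per agent vanishes as the population grows. Huang and Nguyen \cite{hn} allowed a major player and random coefficients, and proved both the solvability of the limiting system and asymptotic social optimality.

Our starting point is the leader-follower team of Huang, Wang and Xie \cite{hwx}. The leader announces a control, the $N$ followers respond, and all players share the social cost. The main theorem of \cite{hwx} gives a decentralized Stackelberg equilibrium with error $O(1/\sqrt N)$ per follower. It concerns unconstrained controls, and it assumes that a consistency condition (CC) system of ten forward-backward equations is uniquely solvable. For a related Stackelberg model, Cong, Shi and Wang \cite{csw} found strategies that are exactly optimal within the decentralized class.

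The faster rate $O(1/N)$ is known in several neighbouring problems. For unconstrained LQ teams, see Arabneydi and Mahajan \cite{am} and Huang and Yang \cite{hy}. Jackson and Lacker \cite{jl} proved it for convex costs without common noise, assuming that the Hamiltonians have bounded second derivatives. Without convexity or smoothness of the state costs the rates can be slower; see \cite{ddj,mu}. Convex input constraints were treated in \cite{hhn} for games with a major player and in \cite{fhh} for teams.

Many actuators are switches or have a few power levels, so their control sets are not convex. The Hamiltonian then has corners, and the relaxed control cost has flat pieces. A rate $O(1/N)$ is still available when the agents are coupled through a smooth \emph{convex} function of an aggregate; see Seguret et al.\ \cite{se} for stochastic problems with convex individual costs, and Bonnans et al.\ \cite{bo} for deterministic problems with nonconvex decision sets. The coupling in \cite{hwx} is in general not of this type, because the dispersion of the followers contains the concave term $-\|x^{(N)}\|_Q^2$. We shall see that this term can change the rate.

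The contributions of this paper are the following. They hold for the model of \cite{hwx} with closed constraint sets, under the boundedness, independence and positivity assumptions (A1)--(A3) below.
\begin{itemize}
\item If $r$ followers are regular in the sense of Definition \ref{def:reg}, we obtain a Stackelberg equilibrium with error $O(1/(\sqrt N+r))$ (Theorem \ref{thm:main}). The leader and the other followers may have arbitrary closed sets, and no solvability assumption is made. The problem of \cite{hwx} is a case with $r=N$.
\item A follower with a nonconvex set is regular if the set has bounded gaps and the noise excites the controlled directions. For example, the error is $O(1/N)$ if the followers share any compact control set and their noise is uniformly nondegenerate. This is the main new point; for convex sets the order $1/N$ agrees with the results recalled above. We need no density for the initial states and no strict positivity of the state weights.
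\item The order $1/(\sqrt N+r)$ is optimal in the worst case, among all decentralized strategies, for every $N\ge500$ and $0\le r\le N$ (Example \ref{ex:sharp}).
\end{itemize}

The proof has two steps. We first show that the regular followers alone can absorb the fluctuation of the population average. We then show that noise makes the value function of a follower as convex as its uncontrolled cost, up to a constant factor. This second step rests on an estimate for the logarithm of the determinant of the Hessian.

Several tools are borrowed. Splitting the cost into an average and deviations is standard \cite{am}, and so is relaxation by fast switching \cite{et}. We use Khasminskii's moment argument \cite{kh} and the Donsker--Varadhan entropy inequality \cite{de}. Proving strict convexity through the determinant of the Hessian is in the spirit of constant rank theorems \cite{cf}. Our Lemma \ref{lem:key} plays the role of the margin condition that gives fast rates in statistics \cite{mt}, but here it is derived from the dynamics.

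Section 1 states the problem. Sections 2 and 3 define the strategies of the followers and of the leader, and Section 4 solves the CC system. Section 5 contains the main theorem, Section 6 the lower bounds, and Section 7 some closing remarks. Two lemmas are proved in the appendices.

\emph{Notation}: We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|x\|_S^2=x^TSx$, and $\|v\|_{L^2}^2=\E\int_0^T\|v\|^2dt$. For a filtration $\mathbb F$, the space of $\mathbb F$-progressive $\R^m$-valued processes with $\|v\|_{L^2}<\infty$ is $L^2_{\mathbb F}$. Gradients and Jacobians are denoted by $\nabla$, and $z^{(N)}=\frac1N\sum_{i=1}^Nz_i$. The constant $K$ may change from line to line. It depends only on the dimensions, $T$, $\alpha$, the bounds in (A1)--(A3), and the numbers $L,\kappa$ of Definition \ref{def:reg}. In particular it does not depend on $N$ or $r$.

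\section{Problem formulation}

Let $W_0,\dots,W_N$ be $d$-dimensional Brownian motions and $\xi_0,\dots,\xi_N$ random vectors in $\R^n$, on a complete probability space. The states of the leader and of the followers $i=1,\dots,N$ satisfy, on $[0,T]$,
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_0&=[A_0x_0+B_0u_0+C_0x^{(N)}]dt+D_0dW_0,&x_0(0)&=\xi_0,\\
dx_i&=[Ax_i+Bu_i+Cx^{(N)}+Fx_0]dt+DdW_i,&x_i(0)&=\xi_i.
\end{aligned}\right.
\end{equation}
For $0\le i\le N$, let $\mathbb G^i=\{\cG^i_t\}$ be the augmented filtration generated by $(\xi_0,W_0,\xi_i,W_i)$, and let $\mathbb G=\{\cG_t\}$ be generated by all of them. Put $\E^0=\E[\,\cdot\,|\cG^0_T]$. Given sets $U_0,\dots,U_N\subset\R^m$, the decentralized and centralized controls are
\[
\cU_i=\{v\in L^2_{\mathbb G^i}:v\in U_i\text{ a.e.}\},\qquad
\cU_i^c=\{v\in L^2_{\mathbb G}:v\in U_i\text{ a.e.}\}.
\]
Write $u=(u_1,\dots,u_N)$, $\cU=\prod_{i=1}^N\cU_i$ and $\cU^c=\prod_{i=1}^N\cU_i^c$. The individual costs are
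\begin{align*}
\mathcal J_0&=\E\Big\{\int_0^T\big[\|x_0-\Theta_0x^{(N)}-\eta_0\|_{Q_0}^2+\|u_0\|_{R_0}^2\big]dt+\|x_0(T)-\hat\Theta_0x^{(N)}(T)-\hat\eta_0\|_{G_0}^2\Big\},\\
\mathcal J_i&=\E\Big\{\int_0^T\big[\|x_i-\Theta x^{(N)}-\Theta_1x_0-\eta\|_Q^2+\|u_i\|_R^2\big]dt\\
&\hspace{3cm}+\|x_i(T)-\hat\Theta x^{(N)}(T)-\hat\Theta_1x_0(T)-\hat\eta\|_G^2\Big\}.
\end{align*}
The social cost is $\alpha N\mathcal J_0+\sum_{i=1}^N\mathcal J_i$ with $\alpha>0$. We work with its value per follower,
\[
J(u_0;u)=\alpha\mathcal J_0+\frac1N\sum_{i=1}^N\mathcal J_i .
\]
The following assumptions are in force throughout.

\smallskip
\noindent\textbf{(A1)} All coefficients are deterministic. The matrix coefficients are bounded Borel functions of $t$, the terminal ones being constant, and $\eta_0,\eta\in L^2(0,T;\R^n)$.

\noindent\textbf{(A2)} The variables $\xi_0,\dots,\xi_N,W_0,\dots,W_N$ are mutually independent. There is $K_0$ such that, for all $0\le i\le N$, we have $\E\|\xi_i\|^2\le K_0$, and $U_i$ is closed and contains a point of norm at most $K_0$.

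\noindent\textbf{(A3)} The weights are symmetric, $Q_0,Q,G_0,G\ge0$, and $R_0,R\ge\delta I$ for some $\delta>0$.

\smallskip
Taking $U_i=\R^m$ for all $i$ gives the model and the information structure of \cite{hwx}. We do not require the $\xi_i$ to have a common mean.

\begin{problem}
\textbf{(P1)} Find a response map $\cM:\cU_0\to\cU$ and a control $u_0^*\in\cU_0$ such that $\cM(u_0)$ nearly minimizes $J(u_0;\cdot)$ over $\cU^c$ for each $u_0\in\cU_0$, and $u_0^*$ nearly minimizes $J(u_0;\cM(u_0))$.
\end{problem}

The accuracy that can be reached depends on the following notion. Let $\dot\Phi=A\Phi$, $\Phi(0)=I$, and put $\Phi(t,\tau)=\Phi(t)\Phi(\tau)^{-1}$.

\begin{definition}\label{def:reg}
Fix $L,\kappa>0$. Follower $i$ is \emph{regular} if $U_i$ is convex, or if both of the following conditions hold.

\noindent\textbf{(G)} \emph{Bounded gaps.} For a.e.\ $t$, whenever $a,a'$ are nearest points of $U_i$ to $z,z'\in\R^m$ in the norm $\|\cdot\|_{R(t)}$, we have $\|a-a'\|\le L(1+\|z-z'\|)$.

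\noindent\textbf{(N)} \emph{The noise excites the controlled directions.} For a.e.\ $t$, all $s\in[0,t)$ and all $e\in\R^n$,
\[
\|B(t)^Te\|^2\le\frac{\kappa}{t-s}\int_s^t\|D(\tau)^T\Phi(t,\tau)^Te\|^2d\tau .
\]
The number of regular followers is denoted by $r$.
\end{definition}

\begin{remark}\label{rem:reg}
For a suitable $L$, condition (G) holds for every compact set. It holds for every closed set within a bounded distance of all points of $\R^m$, such as $\mathbb Z^m$ or $\{0\}\cup\{a:\|a\|\ge1\}$. It also holds for the sum of a compact set and a closed convex set. Indeed, a nearest point then has the form $k+\Pi(z-k)$, where $k$ lies in the compact set and $\Pi$ is the projection onto the convex set.

For a suitable $\kappa$, condition (N) holds if $DD^T\ge\nu I$ with $\nu>0$. It also holds if $A,B,D$ are constant and $\operatorname{Im}B\subset\operatorname{Im}D$. To see this, let $s\in[0,T]$. Each component $\psi$ of $\tau\mapsto D^T\exp(s\tau A^T)e$ solves the scalar equation of order $n$ whose characteristic polynomial is that of $sA$. Compactness in $s$ and in the normalized initial data gives $\psi(0)^2\le K\int_0^1\psi^2d\tau$. This is (N) with $D$ in place of $B$, and $B=D\Lambda$ for some matrix $\Lambda$.
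\end{remark}

\section{The mean field problem for the $N$ followers}

\subsection{Decomposition of the social cost}

For $1\le i\le N$ put $B_i=\Phi^{-1}B$, $D_i=\Phi^{-1}D$ and $R_i=R$. Put also $Q_1=\Phi^TQ\Phi$ and $G_1=\Phi(T)^TG\Phi(T)$. For $0\le i\le N$ and $v\in L^2_{\mathbb G}$, define
\[
y_i(v)(t)=\xi_i+\int_0^tB_iv\,ds+\int_0^tD_i\,dW_i .
\]
We write $y_i=y_i(u_i)$. Let $\cH=L^2(0,T;\R^n)\times\R^n$. The two components of $w\in\cH$ are written $w(\cdot)$ and $w(T)$, so that a continuous path is an element of $\cH$. Set
\[
\bQ w=(Q_1w(\cdot),G_1w(T)),\qquad\langle w,w'\rangle_\bQ=\langle\bQ w,w'\rangle_\cH,\qquad\|w\|_\bQ^2=\langle w,w\rangle_\bQ .
\]

For $(y_0,y)\in\cH^2$, solve
\[
\dot z_0=A_0(y_0+z_0)+C_0(\Phi y+z),\qquad\dot z=Az+C(\Phi y+z)+F(y_0+z_0),
\]
with $z_0(0)=z(0)=0$. Put $x_0=y_0+z_0$ and $x=\Phi y+z$, and define
\begin{align*}
\Psi(y_0,y)={}&\int_0^T\big[\alpha\|x_0-\Theta_0x-\eta_0\|_{Q_0}^2+\|(I-\Theta)x-\Theta_1x_0-\eta\|_Q^2\big]dt\\
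&+\alpha\|x_0(T)-\hat\Theta_0x(T)-\hat\eta_0\|_{G_0}^2+\|(I-\hat\Theta)x(T)-\hat\Theta_1x_0(T)-\hat\eta\|_G^2 .
\end{align*}
Then $\Psi$ is a nonnegative convex quadratic function on $\cH^2$. Its value at $0$ and its Hessian are bounded by $K$.

For $y=y^{(N)}$, the solution of \eqref{state} is $x_0=y_0+z_0$ and $x_i=\Phi y_i+z$. Hence $x_i-x^{(N)}=\Phi(y_i-y^{(N)})$. These deviations sum to zero, so
\begin{equation}\label{J}
J(u_0;u)=\alpha c_0(u_0)+\frac1N\sum_{i=1}^N\big[c_i(u_i)+\E\|y_i-y^{(N)}\|_\bQ^2\big]+\E\Psi(y_0,y^{(N)}),
\end{equation}
where $c_i(v)=\E\int_0^T\|v\|_{R_i}^2dt$ for $v\in\cU_i^c$.

\subsection{Decentralized strategies for the followers}

For decentralized controls, put $\hat y=\E^0y^{(N)}$ and define the mean field cost
\begin{equation}\label{Jhat}
\hat J(u_0;u)=\alpha c_0(u_0)+\frac1N\sum_{i=1}^N\big[c_i(u_i)+\E\|y_i-\hat y\|_\bQ^2\big]+\E\Psi(y_0,\hat y).
\end{equation}
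This is the cost obtained when the state average is replaced by its conditional mean in both the dynamics and the costs. We measure the size of a profile by
\[
\cE(u_0,u)=1+\|u_0\|_{L^2}^2+\frac1N\sum_{i=1}^N\|u_i\|_{L^2}^2 .
\]

\begin{lemma}\label{lem:upper}
If $(u_0,u)\in\cU_0\times\cU$, then $|J(u_0;u)-\hat J(u_0;u)|\le K\cE(u_0,u)/N$.
\end{lemma}

\begin{proof}
Given $\cG_T^0$, the variables $y_i-\E^0y_i$, $1\le i\le N$, are independent and centered. Their average $\zeta=y^{(N)}-\hat y$ therefore satisfies $\E\|\zeta\|_\cH^2\le K\cE(u_0,u)/N$. By \eqref{J} and \eqref{Jhat},
\[
J-\hat J=\E[\Psi(y_0,\hat y+\zeta)-\Psi(y_0,\hat y)]-\E\|\zeta\|_\bQ^2 .
\]
The term linear in $\zeta$ has mean zero, because $(y_0,\hat y)$ is $\cG_T^0$-measurable. The other terms are bounded by $K\E\|\zeta\|_\cH^2$.
\end{proof}

\begin{problem}
\textbf{(P2)} Given $u_0\in\cU_0$, minimize $\hat J(u_0;u)$ over $u\in\cU$. Denote the infimum by $\hat V(u_0)$.
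\end{problem}

For nonconvex sets the infimum need not be attained. We let $\cM(u_0)$ be any element of $\cU$ with
\begin{equation}\label{M}
\hat J(u_0;\cM(u_0))\le\hat V(u_0)+1/N .
\end{equation}

\subsection{Relaxation of the constraints}

For $0\le i\le N$ and $\pi,v\in\R^m$, let
\[
f_i(t,\pi)=\min_{a\in U_i}\big\{\|a\|_{R_i(t)}^2+2\langle\pi,a\rangle\big\},\qquad
\ell_i(t,v)=\sup_{\pi\in\R^m}\big\{f_i(t,\pi)-2\langle\pi,v\rangle\big\}.
\]
The minimizers in $f_i$ are the nearest points of $U_i$ to $-R_i^{-1}\pi$ in the norm $\|\cdot\|_{R_i}$. Fix a Borel selection $a_i(t,\pi)$ of them. By (A2) and (A3), $\|a_i(t,\pi)\|\le K(1+\|\pi\|)$.

The function $f_i(t,\cdot)$ is concave. The function $\ell_i(t,\cdot)$ is the closed convex envelope of the cost that equals $\|v\|_{R_i}^2$ on $U_i$ and $+\infty$ elsewhere. Thus $\ell_i(t,v)\ge\|v\|_{R_i}^2$, with equality on $U_i$, and
\begin{equation}\label{fenchel}
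\ell_i(t,v)+2\langle\pi,v\rangle\ge f_i(t,\pi),\qquad\text{with equality at }v=a_i(t,\pi).
\end{equation}
If $U_i$ is convex, then $\ell_i=+\infty$ outside $U_i$.

We extend $c_i$ to $L^2_{\mathbb G}$ by $c_i(v)=\E\int_0^T\ell_i(t,v)dt$. Formula \eqref{Jhat} then defines $\hat J$ on $\cV_0\times\cV$, where $\cV_i=L^2_{\mathbb G^i}$ and $\cV=\prod_{i=1}^N\cV_i$.

For $w\in L^2(\Omega;\cH)$, not necessarily adapted, let $\cP w$ be a progressive version of
\[
(\cP w)(t)=\E\Big[\int_t^Tw(s)ds+w(T)\,\Big|\,\cG_t\Big].
\]
If $w$ is $\cG_T^i$-measurable, independence allows us to take $\cP w$ to be $\mathbb G^i$-progressive. Fubini's theorem gives the duality relation
\begin{equation}\label{dual}
\E\langle w,y_i(v)-y_i(v')\rangle_\cH=\E\int_0^T\langle B_i^T\cP w,v-v'\rangle dt,\qquad v,v'\in L^2_{\mathbb G}.
\end{equation}

\begin{lemma}\label{lem:relax}
Let $0\le i\le N$ and $v\in\cV_i$ with $c_i(v)<\infty$. There are $v^j\in\cU_i$ such that $y_i(v^j)\to y_i(v)$ in $L^2(\Omega;\cH)$ and $\limsup_jc_i(v^j)\le c_i(v)$.
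\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\section{The problem for the leader}

The leader anticipates the response of the followers.

\begin{problem}
\textbf{(P3)} Minimize $\hat V(u_0)$ over $u_0\in\cU_0$. Denote the infimum by $\hat V_*$.
\end{problem}

We let $u_0^*$ be any element of $\cU_0$ with
\begin{equation}\label{u0}
\hat V(u_0^*)\le\hat V_*+1/N .
\end{equation}
Without constraints, (P3) is the auxiliary problem from which the leader's strategy is derived in \cite{hwx}. The leader and the followers minimize the same functional, so (P2) and (P3) together form one joint minimization. The state costs in \eqref{Jhat} are continuous in the $y_i$, and Lemma \ref{lem:relax} gives
\begin{equation}\label{values}
\hat V(u_0)=\inf_{u\in\cV}\hat J(u_0;u),\qquad\hat V_*=\inf_{\cV_0\times\cV}\hat J .
\end{equation}

\begin{lemma}\label{lem:energy}
Consider either $J$ on $\cU_0^c\times\cU^c$ or $\hat J$ on $\cV_0\times\cV$. If $u_0\in\cU_0$ and the cost of $(u_0,u)$ is within $1$ of the infimum over $u$, then $\cE(u_0,u)\le K(1+\|u_0\|_{L^2}^2)$. If the cost of $(u_0,u)$ is within $2$ of the joint infimum, then $\cE(u_0,u)\le K$.
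\end{lemma}

\begin{proof}
Both costs are at least $\delta\min\{\alpha,1\}(\cE-1)$. The constant controls provided by (A2) bound the first infimum by $K(1+\|u_0\|_{L^2}^2)$ and the second by $K$.
\end{proof}

\begin{remark}
Suppose that the followers have the same set $U_i$ and the same initial law. Write $u_i=\psi_i(\xi_0,W_0,\xi_i,W_i)$. The relaxed cost $\hat J$ is convex and symmetric in the $\psi_i$, so replacing each of them by their average does not increase it. For a common rule $\psi$ it does not depend on $N$. Thus (P2) and (P3) reduce to problems with one representative follower.
\end{remark}

\section{Well-posedness of the CC system}

For $(\bar u_0,\bar u)\in\cV_0\times\cV$, define the forward and backward variables
\begin{equation}\label{cc1}
\left\{\begin{aligned}
&\bar y_i=y_i(\bar u_i),\qquad\hat y=\E^0\bar y^{(N)},\qquad(\chi_0,\chi_1)=\tfrac12\nabla\Psi(\bar y_0,\hat y),\\
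&p_0=\alpha^{-1}\cP\chi_0,\qquad p_i=\cP[\bQ(\bar y_i-\hat y)+\chi_1],\quad1\le i\le N.
\end{aligned}\right.
\end{equation}
Here $\chi_0,\chi_1$ are $\cG_T^0$-measurable and $p_i$ is $\mathbb G^i$-progressive. The CC system consists of \eqref{cc1} and the minimum conditions
\begin{equation}\label{cc2}
\ell_i(t,\bar u_i)+2\langle B_i^Tp_i,\bar u_i\rangle=f_i(t,B_i^Tp_i)\qquad\text{a.e.}
\end{equation}
When $c_i(\bar u_i)<\infty$, define the excess Hamiltonian of a control $v\in L^2_{\mathbb G}$ by
\begin{equation}\label{B}
\cB_i(v)=c_i(v)-c_i(\bar u_i)+2\E\int_0^T\langle B_i^Tp_i,v-\bar u_i\rangle dt .
\end{equation}
By \eqref{fenchel}, condition \eqref{cc2} implies $\cB_i(v)\ge0$ for all $v\in L^2_{\mathbb G}$, including the centralized controls.

\begin{proposition}\label{prop:cc}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] For each $\bar u_0\in\cU_0$, the functional $\hat J(\bar u_0;\cdot)$ has a minimizer in $\cV$. The minimizers are the solutions of \eqref{cc1} and \eqref{cc2} for $1\le i\le N$.
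\item[(ii)] The functional $\hat J$ has a minimizer in $\cV_0\times\cV$. The minimizers are the solutions of \eqref{cc1} and \eqref{cc2} for $0\le i\le N$.
\end{enumerate}
If all $U_i$ are convex, these minimizers are unique and satisfy the constraints.
\end{proposition}

\begin{proof}
The functional is proper, convex and coercive, and it is lower semicontinuous by Fatou's lemma. Hence it has a minimizer. It is the sum of the separable control cost and a differentiable convex state cost. In differentiating $\frac1N\sum_i\E\|y_i-\hat y\|_\bQ^2$, the variation of $\hat y$ contributes nothing, since $\E^0\sum_i(\bar y_i-\hat y)=0$. By \eqref{dual}, a profile of finite cost is therefore a minimizer if and only if $\cB_i(v)\ge0$ for all $v\in\cV_i$ and every index $i$ that is being optimized.

These inequalities follow from \eqref{cc2}, which also makes the cost finite. Conversely, the choice $v=a_i(t,B_i^Tp_i)$ and \eqref{fenchel} give \eqref{cc2}. If the sets are convex, a finite cost forces the constraints, and the control cost is strictly convex.
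\end{proof}

\section{Asymptotic social optimality}

\begin{definition}
The pair $(u_0^*,\cM)$ is an \emph{asymptotic Stackelberg equilibrium with rate $\varepsilon_N$} if, for all $u_0\in\cU_0$,
\begin{gather*}
J(u_0;\cM(u_0))\le\inf_{u\in\cU^c}J(u_0;u)+K(1+\|u_0\|_{L^2}^2)\varepsilon_N,\\
J(u_0^*;\cM(u_0^*))\le J(u_0;\cM(u_0))+K\varepsilon_N .
\end{gather*}
\end{definition}

The equilibrium notion of \cite{hwx} corresponds to $\varepsilon_N=1/\sqrt N$. We need one lemma and one proposition before the main theorem. Let $\cG^{-i}$ be the $\sigma$-field generated by the $(\xi_j,W_j)$ with $0\le j\le N$ and $j\ne i$.

\begin{lemma}\label{lem:key}
Assume (A1)--(A3). Let $(\bar u_0,\bar u)$ satisfy \eqref{cc1} and \eqref{cc2} for $1\le i\le N$, and let follower $i$ be regular. For every $\cG^{-i}$-measurable $\zeta\in L^2(\Omega;\cH)$ and every $v\in L^2_{\mathbb G}$,
\[
2\E\langle\zeta,y_i(v)-\bar y_i\rangle_\bQ\le\cB_i(v)+K\,\E\|\zeta\|_\bQ^2 .
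\]
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

The lemma says that a regular follower gains only a second order amount by reacting to a small outside signal. For convex $U_i$ this is a consequence of strong convexity. For nonconvex $U_i$ it is an effect of the noise.

\begin{proposition}\label{prop:lower}
Assume (A1)--(A3) and let $(u_0,u)\in\cU_0^c\times\cU^c$. Let $(\bar u_0,\bar u)$ satisfy \eqref{cc1} and \eqref{cc2} for $1\le i\le N$. Suppose that either $\bar u_0=u_0$ or \eqref{cc2} also holds for $i=0$. Then
\[
J(u_0;u)\ge\hat J(\bar u_0;\bar u)-\frac{K\cE}{\sqrt N+r},\qquad\text{where }\cE=\cE(u_0,u)+\cE(\bar u_0,\bar u).
\]
\end{proposition}

\begin{proof}
Put $\tilde y_i=y_i-\bar y_i$ and $\zeta_i=\bar y_i-\E^0\bar y_i$, so that $\bar y^{(N)}=\hat y+\zeta^{(N)}$. The $\zeta_i$ are conditionally independent and centered given $\cG_T^0$, and
\begin{equation}\label{moments}
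\sum_{i=1}^N\big(\E\|\zeta_i\|_\bQ^2+\E\|\tilde y_i\|_\bQ^2\big)\le KN\cE,\qquad\E\|\zeta^{(N)}\|_\bQ^2\le\frac{K\cE}N .
\end{equation}
Since $\Psi$ is convex and $\E\langle\chi_1,\zeta^{(N)}\rangle_\cH=0$,
\[
\E\Psi(y_0,y^{(N)})\ge\E\Psi(\bar y_0,\hat y)+2\E\langle\chi_0,\tilde y_0\rangle_\cH+2\E\langle\chi_1,\tilde y^{(N)}\rangle_\cH .
\]
Expanding the squares gives
\begin{align*}
\frac1N\sum_{i=1}^N\|y_i-y^{(N)}\|_\bQ^2={}&\frac1N\sum_{i=1}^N\Big[\|\bar y_i-\hat y\|_\bQ^2+2\langle\bar y_i-\hat y,\tilde y_i\rangle_\bQ+\|\tilde y_i-\tilde y^{(N)}\|_\bQ^2\Big]\\
&-2\langle\zeta^{(N)},\tilde y^{(N)}\rangle_\bQ-\|\zeta^{(N)}\|_\bQ^2 .
\end{align*}
Insert both relations in \eqref{J} and use \eqref{dual} and \eqref{B}. The leader's terms add up to $\alpha\cB_0(u_0)$, which is nonnegative in both cases. Hence
\begin{equation}\label{basic}
J(u_0;u)-\hat J(\bar u_0;\bar u)\ge\mathcal D-2\E\langle\zeta^{(N)},\tilde y^{(N)}\rangle_\bQ-\frac{K\cE}N,
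\end{equation}
where
\[
\mathcal D=\frac1N\sum_{i=1}^N\big[\cB_i(u_i)+\E\|\tilde y_i-\tilde y^{(N)}\|_\bQ^2\big]
\]
is a sum of nonnegative terms. By \eqref{moments}, the cross term in \eqref{basic} is at most $K\cE/\sqrt N$ in absolute value. This proves the claim when $r\le\sqrt N$.

Suppose that $r>\sqrt N$, and let $\mathcal R$ be the set of regular followers. Put $\zeta'=\frac1r\sum_{j=1}^N\zeta_j$ and $\zeta_i'=\zeta'-\zeta_i/r$. Then $\zeta_i'$ is $\cG^{-i}$-measurable, and both $\E\|\zeta'\|_\bQ^2$ and $\E\|\zeta_i'\|_\bQ^2$ are at most $KN\cE/r^2$. We spread the cross term over $\mathcal R$:
\[
\langle\zeta^{(N)},\tilde y^{(N)}\rangle_\bQ=\frac1N\sum_{i\in\mathcal R}\Big[\langle\zeta_i',\tilde y_i\rangle_\bQ+\frac1r\langle\zeta_i,\tilde y_i\rangle_\bQ-\langle\zeta',\tilde y_i-\tilde y^{(N)}\rangle_\bQ\Big].
\]
Apply Lemma \ref{lem:key} to the first term, \eqref{moments} to the second and Young's inequality to the third. This gives
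\[
2\E\langle\zeta^{(N)},\tilde y^{(N)}\rangle_\bQ\le\mathcal D+\frac rN\cdot\frac{KN\cE}{r^2}+\frac{K\cE}r\le\mathcal D+\frac{K\cE}r .
\]
Together with \eqref{basic}, this proves the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $r$ be the number of regular followers. Let $\cM$ and $u_0^*$ satisfy \eqref{M} and \eqref{u0}. Then, for every $N\ge1$ and every $u_0\in\cU_0$,
\begin{align}
0&\le J(u_0;\cM(u_0))-\inf_{u\in\cU^c}J(u_0;u)\le\frac{K(1+\|u_0\|_{L^2}^2)}{\sqrt N+r},\label{main1}\\
0&\le J(u_0^*;\cM(u_0^*))-\inf_{\cU_0^c\times\cU^c}J\le\frac K{\sqrt N+r}.\label{main2}
\end{align}
Hence $(u_0^*,\cM)$ is an asymptotic Stackelberg equilibrium with rate $1/(\sqrt N+r)$. The rate is $1/N$ whenever a fixed positive fraction of the followers is regular.
\end{theorem}

\begin{proof}
The left inequalities hold because decentralized controls are also centralized controls.

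Fix $u_0\in\cU_0$ and take $\bar u$ from Proposition \ref{prop:cc}(i), with $\bar u_0=u_0$. By \eqref{values}, $\hat J(u_0;\bar u)=\hat V(u_0)$. Apply Proposition \ref{prop:lower} along a minimizing sequence for $J(u_0;\cdot)$. With Lemma \ref{lem:energy}, this gives
\[
\inf_{u\in\cU^c}J(u_0;u)\ge\hat V(u_0)-\frac{K(1+\|u_0\|_{L^2}^2)}{\sqrt N+r}.
\]
By \eqref{M} and Lemmas \ref{lem:upper} and \ref{lem:energy},
\[
J(u_0;\cM(u_0))\le\hat V(u_0)+\frac{K(1+\|u_0\|_{L^2}^2)}N .
\]
Since $\sqrt N+r\le2N$, we obtain \eqref{main1}.

Now take $(\bar u_0,\bar u)$ from Proposition \ref{prop:cc}(ii). The same argument gives $\inf_{\cU_0^c\times\cU^c}J\ge\hat V_*-K/(\sqrt N+r)$. By \eqref{M} and \eqref{u0}, $\hat J(u_0^*;\cM(u_0^*))\le\hat V_*+2/N$. Lemmas \ref{lem:upper} and \ref{lem:energy} then give $J(u_0^*;\cM(u_0^*))\le\hat V_*+K/N$, and \eqref{main2} follows. Finally, \eqref{main2} implies the leader's equilibrium inequality, because $J(u_0;\cM(u_0))\ge\inf_{\cU_0^c\times\cU^c}J$.
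\end{proof}

Lemma \ref{lem:relax} meets the constraints by fast switching. A regular follower can often use a simpler rule. Put
\[
\Gamma(t)=\int_t^TQ_1(s)ds+G_1 .
\]
This matrix is positive definite for all $t<T$ if, for instance, $G>0$ or $Q>0$ a.e.

\begin{proposition}\label{prop:nearest}
In the setting of Lemma \ref{lem:key}, suppose that $\Gamma(t)>0$ for all $t<T$. Then the nearest point rule $v=a_i(t,B_i^Tp_i)\in\cU_i$ satisfies $y_i(v)=\bar y_i$ and $c_i(v)=c_i(\bar u_i)$. Thus it can replace $\bar u_i$ without changing $\hat J$.
\end{proposition}

\begin{proof}
Let $\mathcal S$ be a progressive set, and let $v'$ equal $v$ on $\mathcal S$ and $\bar u_i$ elsewhere. By \eqref{fenchel} and \eqref{cc2}, $\cB_i(v')=0$. Apply Lemma \ref{lem:key} to $v'$ and the constant path $\zeta=e\in\R^n$. By \eqref{dual},
\[
2\Big\langle e,\E\int_0^T\mathbf 1_{\mathcal S}\,\Gamma B_i(v-\bar u_i)dt\Big\rangle\le K\|e\|^2\qquad\text{for all }e.
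\]
So the expectation vanishes for every $\mathcal S$, and $B_iv=B_i\bar u_i$ a.e. This gives $y_i(v)=\bar y_i$, and then $\cB_i(v)=0$ gives $c_i(v)=c_i(\bar u_i)$.
\end{proof}

\section{Examples}

In both examples $n=m=d=1$, $T=\alpha=R_0=R=B=1$, $\xi_0=0$ and $U_0=\R$. Coefficients that are not mentioned are zero. The leader's control then only adds $\|u_0\|_{L^2}^2$ to $J$, and we take $u_0=0$.

\begin{example}[The rate is sharp for every $r$]\label{ex:sharp}
Let $G=\hat\Theta=1$ and $\xi_i=2\sigma_i$, where the $\sigma_i$ are independent uniform signs. Let $r$ followers have $U_i=\R$, and let the others have $U_i=\{-2,0,2\}$. Since $D=0$, condition (N) fails and exactly $r$ followers are regular. We claim that
\begin{equation}\label{sharp}
\inf_{\cU}J(0;\cdot)-\inf_{\cU^c}J(0;\cdot)\ge\frac1{40(\sqrt N+r)},\qquad N\ge500,\quad0\le r\le N .
\end{equation}

Write $x_i$ for $x_i(1)=2\sigma_i+\int_0^1u_idt$, and put $\gamma=1-1/N$. For $u\in\cU$, conditional independence gives
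\[
J\ge\frac1N\sum_{i=1}^N\E\Big[\int_0^1u_i^2dt+\gamma(x_i-\E^0x_i)^2\Big].
\]
Since $\gamma s^2\ge2\sigma_is-1/\gamma$, the $i$th expectation is at least $4-1/\gamma+\E\int_0^1(u_i^2+2\sigma_iu_i)dt$. The integrand is at least $0$ on $\{-2,0,2\}$ and at least $-1$ on $\R$. Hence
\[
\inf_\cU J(0;\cdot)\ge3-\frac rN-\frac1{N-1}.
\]

A planner can choose a target $\mu\in[-1,1]$ that depends on $S=\sum_i\sigma_i$. A three-level follower uses $-2\sigma_i$ until time $(1-\sigma_i\mu)/2$ and $0$ afterwards. A regular follower uses the constant $\mu/2-\sigma_i$. Then $\int_0^1u_i^2dt+(x_i-\mu)^2$ equals $3-2\sigma_i\mu$ in the first case and $2-2\sigma_i\mu+\mu^2/2$ in the second. As $\sum_i(x_i-x^{(N)})^2\le\sum_i(x_i-\mu)^2$,
\[
\inf_{\cU^c}J(0;\cdot)\le3-\frac rN-\frac1N\E\Big[2\mu S-\frac{r\mu^2}2\Big].
\]
Take $\lambda=r+10\sqrt N$ and $\mu=(2S/\lambda)\mathbf 1_{\{|S|\le\lambda/2\}}$. Using $\E S^4\le3N^2$, we find
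\[
\frac1N\E\Big[2\mu S-\frac{r\mu^2}2\Big]\ge\frac2{N\lambda}\E\big[S^2\mathbf 1_{\{|S|\le\lambda/2\}}\big]\ge\frac2\lambda\Big(1-\frac{12N}{\lambda^2}\Big)\ge\frac{1.76}\lambda .
\]
For $N\ge500$ we have $1/(N-1)\le1.5/\lambda$. The gap is thus at least $0.26/\lambda$, which gives \eqref{sharp}. So neither \eqref{main1} nor \eqref{main2} can be improved in order, and (N) cannot be omitted from Definition \ref{def:reg}.
\end{example}

\begin{example}[On-off inputs with noise]
Let $D=G_0=\hat\Theta_0=1$, $\xi_i=0$ and $U_i=\{-1,1\}$. All followers are regular, and $J=1+\E\,x^{(N)}(1)^2$.

Let $u\in\cU$ and $w=W_i(1)-W_i(3/4)$. Since $w$ is independent of $x_i(3/4)$ and of $\cG_T^0$,
\[
\E\big[w\,(x_i(1)-\E^0x_i(1))\big]\ge\tfrac14-\tfrac14\E|w|\ge\tfrac18 .
\]
Hence $\E(x_i(1)-\E^0x_i(1))^2\ge1/16$, and conditional independence gives $J\ge1+1/(16N)$.

Put $\tau=N^{-1/3}$. A planner can give all followers the same control, with integral $0$ over $[0,1-\tau]$ and with integral over $[1-\tau,1]$ equal to the projection of $-W^{(N)}(1-\tau)$ onto $[-\tau,\tau]$. Since $(|s|-\tau)_+^2\le s^4/\tau^2$, this gives
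\[
J\le1+\frac\tau N+\frac3{N^2\tau^2}=1+4N^{-4/3}.
\]
So the order $1/N$ is also attained in a model where every follower has a nonconvex set.
\end{example}

\section{Conclusion}

Under (A1)--(A3), the worst-case loss from decentralization in the constrained leader-follower team has order $1/(\sqrt N+r)$, where $r$ counts the regular followers. The order $1/\sqrt N$ of \cite{hwx} thus remains valid for general closed sets, and it improves to $1/N$ under convexity or under (G) and (N). In the nonconvex case our constant comes from exponentiating a bound on a determinant, and we have not tried to optimize it. We do not know whether (G) can be dropped when (N) holds, and we have not treated controlled diffusion coefficients.

\appendix

\section{Proof of Lemma \ref{lem:relax}}

Let $\mathcal C$ be the closure of $\{(y_i(v'),c):v'\in\cU_i,\ c\ge c_i(v')\}$ in $L^2(\Omega,\cG_T^i;\cH)\times\R$. We must show that $(y_i(v),c_i(v))\in\mathcal C$.

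The set $\mathcal C$ is convex. Indeed, given $v',v''\in\cU_i$, let $v^j$ alternate between them on consecutive intervals of length $T/j$. The indicator of the intervals on which $v'$ is used converges weak-$*$ to $1/2$ in $L^\infty(0,T)$. Hence $c_i(v^j)\to\frac12(c_i(v')+c_i(v''))$, and dominated convergence gives $y_i(v^j)\to\frac12(y_i(v')+y_i(v''))$ in $L^2(\Omega;\cH)$. So $\mathcal C$ is closed and midpoint convex.

Suppose that $(y_i(v),c_i(v))\notin\mathcal C$. By strict separation there are a $\cG_T^i$-measurable $w$ and a number $\beta\ge0$ with
\[
\beta c_i(v)+2\E\langle w,y_i(v)\rangle_\cH<\inf_{v'\in\cU_i}\big\{\beta c_i(v')+2\E\langle w,y_i(v')\rangle_\cH\big\}.
\]
Since $c_i\ge0$ and $c_i(v)<\infty$, the inequality survives a small increase of $\beta$. After rescaling we may take $\beta=1$. By \eqref{fenchel} and \eqref{dual}, the control $v'=a_i(t,B_i^T\cP w)\in\cU_i$ contradicts the inequality. \qed

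\section{Proof of Lemma \ref{lem:key}}

We take $i=1$ and assume $c_1(v)<\infty$. If $U_1$ is convex, then \eqref{cc2} and strong convexity give $\cB_1(v)\ge\delta\|v-\bar u_1\|_{L^2}^2$. Since $\E\|y_1(v)-\bar y_1\|_\bQ^2\le K\|v-\bar u_1\|_{L^2}^2$, the lemma follows from Young's inequality.

From now on assume (G) and (N), and drop the index from $a_1,f_1,\ell_1,c_1,y_1$. In the present coordinates, (N) gives
\begin{equation}\label{N}
B_1(t)B_1(t)^T\le\frac\kappa{t-s}\int_s^tD_1D_1^Td\tau\quad(0\le s<t),\qquad B_1(t)B_1(t)^T\le\kappa D_1(t)D_1(t)^T
\end{equation}
for a.e.\ $t$. The second inequality follows from the first by Lebesgue differentiation.

Put $\chi=\chi_1-\bQ\hat y$, which is $\cG_T^0$-measurable, and
\[
S(v)=c(v)+\E\|y(v)\|_\bQ^2+2\E\langle\chi,y(v)\rangle_\cH .
\]
For $v'$ of finite cost, \eqref{dual} gives
\begin{equation}\label{Bvv}
\begin{aligned}
\cB(v;v'):={}&S(v)-S(v')-\E\|y(v)-y(v')\|_\bQ^2\\
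={}&c(v)-c(v')+2\E\int_0^T\big\langle B_1^T\cP[\bQ y(v')+\chi],v-v'\big\rangle dt .
\end{aligned}
\end{equation}
In particular $\cB(\cdot\,;\bar u_1)=\cB_1\ge0$, so $\bar u_1$ minimizes $S$ on $L^2_{\mathbb G}$. We construct a smooth approximation of $\bar u_1$, prove the estimate for it, and pass to the limit. The constant $K$ will not depend on $\chi$ or on the approximation.

\subsection{A smooth approximation}

Let $\vartheta$ be a smooth even probability density supported in the unit ball of $\R^m$. For small $\epsilon\in(0,1)$ put
\[
f^\epsilon(t,\pi)=\int f(t,\pi+\epsilon w)\vartheta(w)dw,\qquad a^\epsilon(t,\pi)=\int a(t,\pi+\epsilon w)\vartheta(w)dw .
\]
Since $f$ is concave with supergradient $2a$, we have $f^\epsilon\le f$ and $\nabla f^\epsilon=2a^\epsilon$. By (G),
\begin{equation}\label{aeps}
\|a^\epsilon(t,\pi)-a^\epsilon(t,\pi')\|\le K(1+\|\pi-\pi'\|),\qquad0\le-\nabla a^\epsilon\le(K/\epsilon)I .
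\end{equation}
For the last bound, subtract the constant $a(t,\pi)$ before differentiating $\vartheta$. We now omit $t$. Jensen's inequality, the evenness of $\vartheta$ and (G) give
\[
\ell(a^\epsilon(\pi))+2\langle\pi,a^\epsilon(\pi)\rangle\le f^\epsilon(\pi)-2\epsilon\int\langle w,a(\pi+\epsilon w)-a(\pi)\rangle\vartheta(w)dw\le f^\epsilon(\pi)+K\epsilon .
\]
Combining this with \eqref{fenchel} and $f\ge f^\epsilon$, we get for all $v,\pi,\pi'\in\R^m$
\begin{equation}\label{point}
\ell(v)-\ell(a^\epsilon(\pi))+2\langle\pi',v-a^\epsilon(\pi)\rangle\ge f^\epsilon(\pi')-f^\epsilon(\pi)-\langle\nabla f^\epsilon(\pi),\pi'-\pi\rangle-K\epsilon .
\end{equation}

Choose a step $h=T/M$ so small that
\begin{equation}\label{h}
h\le\epsilon^2,\qquad\int_h^T\|B_1(t)-B_1(t-h)\|dt\le\epsilon .
\end{equation}
Let $t_k=kh$ and $I_k=[t_k,t_{k+1})$, and set
\[
\Delta_k=\int_{I_k}D_1dW_1,\qquad\bar Q_k=\int_{I_k}Q_1dt,\qquad\Gamma_k=\Gamma(t_k)+\epsilon I,\qquad\hat\chi_k=(\cP\chi)(t_k).
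\]
Thus $\Gamma_k=\Gamma_{k+1}+\bar Q_k$, and $\hat\chi_k$ is $\cG^0_{t_k}$-measurable. For $p\in\R^n$ define
\[
b_k(p)=\int_{I_k}B_1a^\epsilon\big(t,B_1^T(\hat\chi_k+p)\big)dt,\qquad H_k(p)=-\nabla b_k(p).
\]
The matrix $H_k$ is symmetric, and $0\le H_k\le K\epsilon I$ by \eqref{aeps} and \eqref{h}.

Let $\E_k$ denote integration over $\Delta_k$ and the increments of $W_0$ on $I_k$. Define $\cG^0_{t_k}$-measurable maps $P_k:\R^n\to\R^n$ backwards by $P_M(x)=\Gamma_Mx$ and
\begin{equation}\label{P}
V_k(z)=\E_kP_{k+1}(z+\Delta_k)+\bar Q_kz,\qquad P_k(x)=V_k\big(x+b_k(P_k(x))\big).
\end{equation}
We claim that $P_k$ is well defined and $C^1$, that $P_k(0)\in L^2(\Omega)$, and that $\nabla P_k$ is symmetric with $0<\nabla P_k\le\Gamma_k$. Such statements are meant for all $x$, outside a null set of realizations of $(\xi_0,W_0)$.

Suppose this holds for $k+1$. Then $V_k$ is $C^1$ and $0<\nabla V_k\le\Gamma_k$. For small $\epsilon$, the map $p\mapsto V_k(x+b_k(p))$ has Lipschitz constant at most $1/2$. The contraction principle and the implicit function theorem give a measurable $C^1$ solution $P_k$, with $P_k(0)\in L^2(\Omega)$. Differentiating \eqref{P}, we find
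\begin{equation}\label{riccati}
\nabla P_k=\nabla V_k\,(I-H_k\nabla P_k),\qquad\text{so that}\qquad\nabla P_k=\big((\nabla V_k)^{-1}+H_k\big)^{-1}.
\end{equation}
Here $H_k$ is evaluated at $P_k(x)$ and $\nabla V_k$ at $x+b_k(P_k(x))$. This proves the claim.

The closed-loop chain is
\begin{equation}\label{chain}
X_{j+1}=X_j+b_j(P_j(X_j))+\Delta_j .
\end{equation}
For $x,q\in\R^n$ define
\[
\varphi_j(x,q)=\tr\big[H_j(P_j(x)+q)\nabla P_j(x)\big]=-\dv_x\,b_j(P_j(x)+q).
\]
The first expression shows that $0\le\varphi_j\le K\epsilon$. The second will allow an integration by parts.

\subsection{Two estimates}

\begin{lemma}\label{lem:occ}
Fix a realization of $(\xi_0,W_0)$, an index $k<M$, and vectors $x,q_k,\dots,q_{M-1}\in\R^n$. Start \eqref{chain} from $X_k=x$. Then, with the expectation taken over the $\Delta_j$ only,
\[
\E\sum_{j=k}^{M-1}\varphi_j(X_j,q_j)\le K .
\]
\end{lemma}

\begin{proof}
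We twice use the following fact: if $\Sigma\ge0$ and $\beta\beta^T\le\lambda^2\Sigma$, then $\beta=\Sigma^{1/2}w$ for some $w$ with $\|w\|\le\lambda$.

For $t\in I_j$ put $v_q(t,x)=a^\epsilon(t,B_1^T(\hat\chi_j+P_j(x)+q))$. By \eqref{aeps} and $\|\nabla P_j\|\le K$,
\begin{equation}\label{vq}
\|v_q(t,x)-v_q(t,x')\|\le K(1+\|x-x'\|),\qquad\|\nabla_xv_q\|\le K/\epsilon .
\end{equation}
Let $\theta_k=x$ and $\theta_{j+1}=\theta_j+b_j(P_j(\theta_j))$ be the path without noise. Let $Z_j=\Delta_k+\dots+\Delta_{j-1}$, with $Z_k=0$.

\emph{Step 1: the random walk.} We show that $\mathcal A=\sum_{j=k}^{M-1}\varphi_j(\theta_j+Z_j,q_j)$ has an exponential moment. Let $k\le l<j<M$ and $\Sigma=\int_{t_l}^{t_j}D_1D_1^Td\tau$. Then $Z_j-Z_l$ has the law of $\Sigma^{1/2}\gamma$, with $\gamma$ standard normal. For a.e.\ $t\in I_j$ we have $t_l<t-h<t_j$. By \eqref{N}, each column $\beta$ of $B_1(t-h)$ equals $\Sigma^{1/2}w$ with $\|w\|^2\le\kappa/(t-h-t_l)$. If $g$ is a component of $v_q(t,\cdot)$ and $z\in\R^n$, Gaussian integration by parts and \eqref{vq} give
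\[
\big|\E\langle\beta,\nabla g(z+\Sigma^{1/2}\gamma)\rangle\big|=\big|\E\big[\langle w,\gamma\rangle\big(g(z+\Sigma^{1/2}\gamma)-g(z)\big)\big]\big|\le\frac K{\sqrt{t-h-t_l}} .
\]
Now $\varphi_j(x,q)=-\int_{I_j}\dv_x[B_1(t)v_q(t,x)]dt$. Replacing $B_1(t)$ by $B_1(t-h)$ in front of $v_q$, we obtain
\[
\E\varphi_j(z+Z_j-Z_l,q)\le\int_{I_j}\Big[\frac K{\sqrt{t-h-t_l}}+\frac K\epsilon\|B_1(t)-B_1(t-h)\|\Big]dt .
\]
Sum over $j>l$, use \eqref{h}, and add $\varphi_l\le K\epsilon$. For a constant $K_1$ of the same kind as $K$, and every $l$,
\[
\E\Big[\sum_{j=l}^{M-1}\varphi_j(\theta_j+Z_j,q_j)\,\Big|\,Z_k,\dots,Z_l\Big]\le K_1 .
\]
We conclude as in \cite{kh}. The terms of $\mathcal A$ are nonnegative, so $\mathcal A^s$ is at most $s!$ times the sum of their products over $j_1\le\dots\le j_s$. Successive conditioning gives $\E\mathcal A^s\le s!K_1^s$ for all integers $s\ge1$. Hence $\E\exp(\mathcal A/(2K_1))\le2$.

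\emph{Step 2: the drift.} Put $Y_j=X_j-\theta_j$. Then $Y_k=0$ and
\[
Y_{j+1}=Y_j+e_j+\Delta_j,\qquad e_j=\int_{I_j}B_1\big(v_0(t,X_j)-v_0(t,\theta_j)\big)dt .
\]
By \eqref{vq}, $\|e_j\|\le Kh(1+\|Y_j\|)$. Gronwall's inequality gives $\E\|Y_j\|^2\le K$. Let $\Sigma_j$ be the covariance of $\Delta_j$. The Cauchy--Schwarz inequality and the second part of \eqref{N} give
\[
e_je_j^T\le Kh(1+\|Y_j\|^2)\Sigma_j .
\]
So $e_j=\Sigma_j^{1/2}w_j$ with $\|w_j\|^2\le Kh(1+\|Y_j\|^2)$. By the chain rule for relative entropy, the law of $(Y_j)$ has entropy at most $\frac12\sum_j\E\|w_j\|^2\le K$ relative to the law of $(Z_j)$.

The entropy inequality \cite{de} states that $\int g\,d\mu\le\operatorname{Ent}(\mu|\nu)+\log\int e^gd\nu$ for probability measures $\mu,\nu$ and measurable $g\ge0$. With Step 1 it yields
\[
\E\sum_{j=k}^{M-1}\varphi_j(\theta_j+Y_j,q_j)\le2K_1(K+\log2).\qedhere
\]
\end{proof}

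\begin{lemma}\label{lem:det}
For all $k$ and $x$, we have $\Gamma_k\le K\nabla P_k(x)$.
\end{lemma}

\begin{proof}
Put $g_k(x)=\log\det\Gamma_k-\log\det\nabla P_k(x)$. Then $g_k\ge0$ and $g_M=0$. Let $z=x+b_k(P_k(x))$. For small $\epsilon$ the eigenvalues of $H_k\nabla P_k$ lie in $[0,1/2]$, where $\log(1-s)\ge-2s$. So \eqref{riccati} gives
\[
\log\det\nabla P_k(x)\ge\log\det\nabla V_k(z)-2\varphi_k(x,0).
\]
By the concavity of $\log\det$,
\[
\log\det\nabla V_k(z)\ge\E_k\log\det\big(\nabla P_{k+1}(z+\Delta_k)+\bar Q_k\big).
\]
If $0<\Pi\le\Gamma_{k+1}$, then
\[
\frac{\det(\Pi+\bar Q_k)}{\det\Pi}=\det\big(I+\bar Q_k^{1/2}\Pi^{-1}\bar Q_k^{1/2}\big)\ge\det\big(I+\bar Q_k^{1/2}\Gamma_{k+1}^{-1}\bar Q_k^{1/2}\big)=\frac{\det\Gamma_k}{\det\Gamma_{k+1}} .
\]
The three inequalities combine to give
\[
g_k(x)\le2\varphi_k(x,0)+\E_kg_{k+1}(z+\Delta_k).
\]
Iterate this along \eqref{chain}, started from $X_k=x$. Integrating first over the $\Delta_j$ and using Lemma \ref{lem:occ}, we get $g_k(x)\le K$. The eigenvalues of $\Gamma_k^{-1/2}\nabla P_k(x)\Gamma_k^{-1/2}$ lie in $(0,1]$, and their product is at least $e^{-K}$. Hence each of them is at least $e^{-K}$.
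\end{proof}

\subsection{End of the proof}

Start \eqref{chain} from $X_0=\xi_1$, and define for $t\in I_k$
\[
\pi(t)=B_1^T(\hat\chi_k+P_k(X_k)),\qquad u^\epsilon(t)=a^\epsilon(t,\pi(t)).
\]
Then $u^\epsilon\in\cV_1$, $c(u^\epsilon)<\infty$ and $y(u^\epsilon)(t_k)=X_k$.

Put $q_k=(\cP\bQ\zeta)(t_k)$. By independence, $q_k$ is $\cG^{-1}$-measurable. For $e\in\R^n$, the Cauchy--Schwarz inequality gives $|\langle e,q_k\rangle|\le\|e\|_{\Gamma_k}\E[\|\zeta\|_\bQ\,|\,\cG_{t_k}]$. Let $\rho=\max_k\|q_k\|_{\Gamma_k^{-1}}$. Doob's inequality and Lemma \ref{lem:det} yield
\begin{equation}\label{rho}
\E\rho^2\le4\E\|\zeta\|_\bQ^2,\qquad q_kq_k^T\le\rho^2\Gamma_k\le K\rho^2\nabla P_k(X_k).
\end{equation}
Use \eqref{point} with $v(t)$, $\pi(t)$ and $\pi'(t)=\pi(t)-B_1^Tq_k$. By Taylor's formula and \eqref{rho}, the integral of its right side over $I_k$ is
\[
-2\int_0^1(1-s)\,q_k^TH_k\big(P_k(X_k)-sq_k\big)q_k\,ds-K\epsilon h\ge-K\rho^2\int_0^1\varphi_k(X_k,-sq_k)ds-K\epsilon h .
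\]
Condition on $\cG^{-1}$ and $\xi_1$. This fixes $(\xi_0,W_0)$, $X_0$, $\rho$ and all the $q_k$, and leaves the law of the $\Delta_k$ unchanged. Lemma \ref{lem:occ} therefore applies for each $s$. Summing over $k$, we obtain
\begin{equation}\label{approx}
c(v)-c(u^\epsilon)+2\E\int_0^T\langle\pi',v-u^\epsilon\rangle dt\ge-K\E\|\zeta\|_\bQ^2-K\epsilon .
\end{equation}

It remains to let $\epsilon\to0$. Below, $K'$ may depend on $v,\zeta,\chi$ and $\bar u_1$, but not on $\epsilon$. First, for every $w\in L^2(\Omega;\cH)$,
\begin{equation}\label{freeze}
\sum_k\E\int_{I_k}\|(\cP w)(t)-(\cP w)(t_k)\|^2dt\le Kh\,\E\|w\|_\cH^2 .
\end{equation}
Indeed, for $t\in I_k$ the mean of the integrand is at most
\[
Kh\,\E\|w\|_\cH^2+K\,\E\big\|\E[w|\cG_{t_{k+1}}]-\E[w|\cG_{t_k}]\big\|_\cH^2,
\]
and the martingale increments in the last term are orthogonal. Second, \eqref{P} and \eqref{chain} give
\[
P_k(X_k)=\E\Big[\sum_{j=k}^{M-1}\bar Q_jX_{j+1}+(G_1+\epsilon I)X_M\,\Big|\,\cG_{t_k}\Big].
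\]
For $t\in I_j$ we have $\E\|y(u^\epsilon)(t)-X_{j+1}\|^2\le Kh(1+\|u^\epsilon\|_{L^2}^2)$. Since $h\le\epsilon^2$, the variable $P_k(X_k)$ is within $K\epsilon(1+\|u^\epsilon\|_{L^2})$ of $(\cP\bQ y(u^\epsilon))(t_k)$ in $L^2(\Omega)$. With \eqref{freeze}, this shows that
\[
\big\|\pi'-B_1^T\cP[\bQ y(u^\epsilon)+\chi-\bQ\zeta]\big\|_{L^2}\le K'\epsilon(1+\|u^\epsilon\|_{L^2}).
\]
By \eqref{dual} and \eqref{Bvv}, inequality \eqref{approx} now gives
\begin{equation}\label{final}
\cB(v;u^\epsilon)-2\E\langle\zeta,y(v)-y(u^\epsilon)\rangle_\bQ\ge-K\E\|\zeta\|_\bQ^2-K'\epsilon(1+\|u^\epsilon\|_{L^2}^2).
\end{equation}

The control $u^\epsilon$ does not depend on $v$ or $\zeta$. Taking $v=\bar u_1$ and $\zeta=0$ in \eqref{final}, we find
\[
S(u^\epsilon)+\E\|y(u^\epsilon)-\bar y_1\|_\bQ^2\le S(\bar u_1)+K'\epsilon(1+\|u^\epsilon\|_{L^2}^2).
\]
Since $S(u^\epsilon)\ge\delta\|u^\epsilon\|_{L^2}^2-K'(1+\|u^\epsilon\|_{L^2})$, the norms $\|u^\epsilon\|_{L^2}$ stay bounded as $\epsilon\to0$. Since also $S(u^\epsilon)\ge S(\bar u_1)$, it follows that $S(u^\epsilon)\to S(\bar u_1)$ and $\E\|y(u^\epsilon)-\bar y_1\|_\bQ^2\to0$. By the first line of \eqref{Bvv}, $\cB(v;u^\epsilon)\to\cB_1(v)$. Letting $\epsilon\to0$ in \eqref{final} proves Lemma \ref{lem:key}. \qed

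\end{document}
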